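# Random Walks on Alignment Generators and One-Word Bounds for their Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Search with alignment generators alternates between an ordering of the $m$ source words and an alignment that is monotone in this ordering. We ask how fast the alternation moves when both choices are random. The ordering is governed by pairwise preferences between words, and the fertilities by an arbitrary distribution independent of the ordering.

Suppose that no word is aligned to the null position, and that the preferences of any three words form a cycle with probability at most $1/4$. We prove that the spectral gap is at least that of an explicit chain which follows a single word. For every fertility distribution, the uniform ordering attains this bound. This extends the recent solution of Fill's spectral gap problem from adjacent swaps to simultaneous shuffles of intervals. The constant $1/4$ is sharp: above it, with bounded fertilities, the gap can be exponentially small.

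When null words are allowed and the ordering is uniform, we prove that the gap equals the one-word gap, and that the mixing time is at most $O(\log m)$ times its inverse.

## 1 Introduction

In the fertility-based translation models of [Brown *et al.*, 1993], a best alignment is hard to find. [Udupa and Maji, 2005] attach to each ordering $g$ of the source words, called a *generator*, a large subspace $\mathcal A^g$ of alignments. Their local search passes between subspaces by two steps, with improving swaps in between:

$$g\ \mapsto\ a\in\mathcal A^{g}\qquad(\textbf{Align})$$

$$a\ \mapsto\ g' \text{ such that } a\in\mathcal A^{g'}\qquad(\textbf{Regenerate})$$

They count the alignments in a subspace and show that polynomially many subspaces miss some alignment. They do not study how the subspaces overlap. If both steps are taken at random and the swaps are omitted, overlap is the only way to move. How fast is the resulting walk, and how does its speed depend on the fertilities and on preferences for word order? We have not found this question in the literature.

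Some special cases are known as card shuffles. If one uniformly chosen pair of adjacent words shares a target word, the walk is the adjacent transposition chain. [Fill, 2003] conjectured that, among *regular* pairwise preferences, the uniform ones give this chain its smallest spectral gap. [Greaves and Zhu, 2026] proved the conjecture, and [Jain and Mizgerd, 2026] settled the case of equality. Under a constant bias the gap is that of one card [Labbé and Lacoin, 2019].

If the ordering is uniform, a fixed number of words are null, and no fertility exceeds one, the walk is a random-to-random shuffle of [Reiner *et al.*, 2014]. Its second eigenvalue was found by [Dieker and Saliola, 2018] for one null word and by [Brauner *et al.*, 2025] for several. The general model for one-card results is Aldous' conjecture on transpositions, proved in [Caputo *et al.*, 2010]. Caputo's conjectured extension concerns shuffling one block at a time under the uniform distribution [Alon *et al.*, 2025]. Our walk shuffles many blocks at once, and does so under a biased distribution or together with the reinsertion of null words.

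In this paper we treat every fertility distribution, in two settings. Without null words, we show that a penalty on crossings is the slowest ordering model with a given bound, at most $1/4$, on the probability of cyclic preferences. Its gap is that of an $m\times m$ matrix (Theorem 1), and the constant $1/4$ cannot be raised (Theorem 2). With null words and a uniform ordering, we determine the gap exactly (Theorem 3) and the mixing time up to a factor $O(\log m)$ (Theorem 4). Our models contain no word-to-word translation table, and we make no claim about the running time of the deterministic search.

The method is an $L^2$ form of the comparison technique of [Dobrushin, 1970]. It uses angles between pairs of subspaces, as in [Kassabov, 2011]. Section 2 gives the definitions, and Section 3 describes the walk and the method. Sections 4 and 5 treat the two settings. Section 6 gives examples, two of which show the limits of the theorems.

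## 2 Preliminaries

There are $m\ge3$ source words and $l$ target words. We identify the source words with $[m]=\{1,\dots,m\}$.

**Definition 1 (Alignment)** *An alignment is a map $a:[m]\to\{0,\dots,l\}$. A word $x$ is null if $a(x)=0$. The fertility vector $\phi$ of $a$ has entries $\phi_i=|a^{-1}(i)|$.*

**Definition 2 (Generator)** *A generator is an ordering $g=(g_1,\dots,g_m)$ of the words, in which $g_s$ occupies slot $s$. We write $g\to a$ if the non-zero terms of $a(g_1),\dots,a(g_m)$ are non-decreasing.*

This is the relation of [Udupa and Maji, 2005], where words with the same target may be listed in any order. A generator generates exactly $\binom m{\phi_0}$ alignments with fertility vector $\phi$. To obtain one, choose the null words and cut the list of the other $r=m-\phi_0$ words into consecutive *blocks* of sizes $\phi_1,\dots,\phi_l$.

**Definition 3 (Fertility Model)** *A fertility model is any probability distribution $P$ on fertility vectors. Its null rate is $\nu=\mathbb E\phi_0/m$. It is null-free if $\nu=0$.*

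Bounds on fertilities or on the infertility width are restrictions on the support of $P$.

**Definition 4 (Reordering Model)** *Given preferences $p_{xy}=1-p_{yx}\in(0,1)$ for distinct words, the reordering model is the distribution*
$$R(g)\propto\prod_{s<t}p_{g_sg_t}.$$
*Its cyclicity is $c=\max\,(p_{xy}p_{yz}p_{zx}+p_{yx}p_{zy}p_{xz})$, over all triples of distinct words.*

These are the Gibbs distributions of the linear ordering scores used for translation in [Tromble and Eisner, 2009].

**Crossing Penalty:** For $0<q\le1$, let $p_{xy}=1/(1+q)$ whenever $x<y$. Then $R(g)$ is proportional to $q$ raised to the number of inversions of $g$, and $c=q/(1+q)^2$. The case $q=1$ is the *uniform* model, with $c=1/4$.

**Regular Models:** A model is *regular* if $p_{xy}\ge1/2$ for $x<y$, and $p_{xz}\ge\max(p_{xy},p_{yz})$ for $x<y<z$. Regular models have $c\le1/4$. Indeed, the cyclic probability of $x<y<z$ is non-increasing in $p_{xz}$, and it equals $p_{xz}(1-p_{xz})$ when $p_{xz}=\max(p_{xy},p_{yz})$.

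## 3 Framework

Draw $g$ from $R$ and $\phi$ from $P$ independently. Then draw $a$ uniformly among the alignments with fertility vector $\phi$ that $g$ generates. The *generator walk* alternates between the two conditional distributions of the pair $(g,a)$.

### 3.1 Algorithm

**Algorithm 1** One step of the generator walk from $g$

1. Draw $\phi$ from $P$.
2. Draw $a$ uniformly among the alignments with fertility vector $\phi$ and $g\to a$.
3. Draw $g'$ from $R$ conditioned on $g'\to a$.
4. Output $g'$.

The transition operator is $Kf=\mathbb E\big[\mathbb E[f(g)\mid a]\,\big|\,g\big]$. It is self-adjoint and positive semidefinite on $L^2(R)$.

For such a chain, $\lambda(K)$ denotes the largest eigenvalue on functions of mean zero, and $1-\lambda(K)$ is the *spectral gap*. The alignments visited form a Markov chain with the same non-zero eigenvalues. Hence $\lambda(K)$ is also the least constant such that
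$$\operatorname{Var}\mathbb E[F(a)\mid g]\le\lambda(K)\operatorname{Var}F(a)$$
for every score $F$ on alignments.

For uniform $R$, every distribution on alignments that depends only on the fertility vector arises from some $P$. An example is IBM Model 3 with constant translation and distortion tables.

### 3.2 Theory of Swaps

For $s\in[m-1]$, let $E_s$ be conditional expectation given everything except the order of the two words in slots $s$ and $s+1$. It is the orthogonal projection of $L^2(R)$ onto the functions invariant under that swap. Put
$$D_s=I-E_s,\qquad \delta_s(f)=\|D_sf\|,\qquad \delta(f)=(\delta_s(f))_{s\in[m-1]}.$$
The vector $\delta(f)$ vanishes only when $f$ is constant. Inequalities between vectors or matrices are entrywise.

**Lemma 1** *Let $k$ be a reversible, positive semidefinite chain on $[m]$. Let $\partial:\mathbb R^m\to\mathbb R^{m-1}$ be linear, with the constants as its kernel. Suppose that a matrix $M\ge0$ satisfies*
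$$\partial(kv)=M\,\partial v\quad\text{and}\quad\delta(Kf)\le M\,\delta(f)\qquad\text{for all }v,f.$$
*Then $\lambda(k)$ is the spectral radius of $M$, and $\lambda(K)\le\lambda(k)$.*

**Proof:** The map $\partial$ conjugates $k$, restricted to functions of mean zero, to $M$. This proves the first claim. Let $f\ne0$ have mean zero and satisfy $Kf=\lambda(K)f$. Then $\lambda(K)^n\delta(f)\le M^n\delta(f)$ for all $n$, and $\delta(f)\ne0$. Take $n$th roots of the norms. ■

The next calculation corresponds to the local estimate in [Greaves and Zhu, 2026]. We include a proof.

**Lemma 2** *If $f$ is orthogonal to the intersection of the ranges of $E_s$ and $E_{s+1}$, then $\|E_sE_{s+1}f\|\le\sqrt c\,\|f\|$.*

**Proof:** Fix the words outside slots $s,s+1,s+2$. This leaves a class of six generators, on which both operators act and on which $f$ has mean zero. Within the class, $E_{s+1}$ conditions on the first of the three words and $E_s$ on the last.

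The order $xyz$ has weight $p_{xy}p_{xz}p_{yz}$. The total weight with $x$ first is $p_{xy}p_{xz}$, and the total weight with $z$ last is $p_{xz}p_{yz}$. In orthonormal bases, the passage from functions of the first word to functions of the last is therefore given by the $3\times3$ matrix
$$Q_{xx}=0,\qquad Q_{xz}=\sqrt{p_{xy}p_{yz}},$$
where $y$ is the remaining word. The constants give the singular value $1$. Call the other two $\sigma_1,\sigma_2$.

Let $c'\le c$ be the cyclic probability of this triple. Expanding the determinant gives $\det Q=c'$. Now orient the three pairs independently according to $p$. The sum $\sum Q_{xz}^2$ is the expected number of directed paths of length two, which is $(1-c')+3c'$. Thus $\sigma_1\sigma_2=c'$ and $\sigma_1^2+\sigma_2^2=2c'$, so $\sigma_1=\sigma_2=\sqrt{c'}$. Sum over the classes. ■

**Lemma 3** *Let $\epsilon\ge\sqrt c$ and $0\le\theta\le2$. Then*
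$$\delta_s(f-\theta D_tf)\le\begin{cases}\delta_s(f)&\text{if }|s-t|\ge2,\\ \delta_s(f)+\theta\epsilon\,\delta_t(f)&\text{if }|s-t|=1.\end{cases}$$

**Proof:** Note that $\|I-\theta D_t\|\le1$. An adjacent swap multiplies $R(g)$ by a factor that depends only on the two words swapped. So $D_s$ and $D_t$ commute when $|s-t|\ge2$, which gives the first case.

Let $|s-t|=1$. Given two orthogonal projections of a finite-dimensional space, the space is an orthogonal sum of common invariant lines and planes, and on each plane they are non-commuting projections of rank one [Halmos, 1969]. Apply this to $E_s$ and $E_t$. Write $f=f_0+f_1$, with $f_0$ in the sum of the lines and $f_1$ in the sum of the planes.

Each plane is orthogonal to the intersection of the two ranges. On it, $\|D_sD_t\|$ and $\|E_sE_t\|$ are both the cosine of the angle between the ranges, which is at most $\epsilon$ by Lemma 2. On the lines the projections commute. Hence
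$$D_s(f-\theta D_tf)=\big[(I-\theta D_t)D_sf_0+D_sf_1\big]-\theta D_sD_tf_1 .$$
The two terms in brackets are orthogonal, so their sum has norm at most $\|D_sf\|$. Finally, $\|D_sD_tf_1\|\le\epsilon\|D_tf_1\|\le\epsilon\|D_tf\|$. ■

## 4 Walks without Null Words

In this section $P$ is null-free, so a fertility vector cuts the slots themselves into blocks. Let $J(\phi)$ be the set of $s$ such that slots $s$ and $s+1$ lie in the same block. Let $E_J$ be the orthogonal projection onto the intersection of the ranges of $E_s$, $s\in J$. Step 3 of Algorithm 1 resamples the order inside every block, so
$$K=\sum_\phi P(\phi)E_{J(\phi)}.$$

**Definition 5 (One-Word Chain)** *The chain $k_q$ on $[m]$ moves from slot $s$ as follows. It draws $\phi$ from $P$, and then chooses a slot $t$ in the block of $s$ with probability proportional to $q^t$.*

**Theorem 1** *Let $P$ be null-free, let $0<q\le1$, and let $R$ have cyclicity $c\le q/(1+q)^2$. Then*
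$$\lambda(K)\le\lambda(k_q).$$
*Equality holds if, in addition, some word $x$ has $p_{xy}=1/(1+q)$ for all $y\ne x$. In particular it holds for the crossing penalty $q$.*

Taking $q=1$ shows that, for every null-free fertility model, no regular model is slower than the uniform one.

**Proof:** Put $\epsilon=\sqrt q/(1+q)\ge\sqrt c$. Give $\mathbb R^m$ the inner product $\langle v,v'\rangle=\sum_sq^sv(s)v'(s)$. Let $\alpha_s$ be the unit vector that is a positive multiple of $q^{-s-1}\mathbf 1_{s+1}-q^{-s}\mathbf 1_s$. Then
$$\partial_sv:=\langle v,\alpha_s\rangle$$
is a positive multiple of $v(s+1)-v(s)$. Direct calculation gives $\langle\alpha_s,\alpha_t\rangle=-\epsilon$ for $|s-t|=1$, and $\langle\alpha_s,\alpha_t\rangle=0$ for $|s-t|\ge2$.

Let $e_J$ be the orthogonal projection onto the functions with $\partial_sv=0$ for all $s\in J$. It takes $q^t$-weighted averages over blocks, so $k_q=\sum_\phi P(\phi)e_{J(\phi)}$.

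For a single index $t$ we have $e_tv=v-(\partial_tv)\alpha_t$. Therefore $\partial(e_tv)=M_t\,\partial v$, where $M_t$ is the non-negative matrix given by
$$(M_t\xi)_s=\begin{cases}0&\text{if }s=t,\\ \xi_s+\epsilon\xi_t&\text{if }|s-t|=1,\\ \xi_s&\text{otherwise.}\end{cases}$$
Lemma 3 with $\theta=1$, together with $D_tE_t=0$, says that $\delta(E_tf)\le M_t\,\delta(f)$.

Since the $M_t$ are non-negative, both relations pass to products. The powers of a product of finitely many orthogonal projections converge to the projection onto the intersection of their ranges [Halperin, 1962]. Taking all products in one fixed order, we get
$$\Big(\prod_{t\in J}E_t\Big)^n\to E_J,\qquad\Big(\prod_{t\in J}e_t\Big)^n\to e_J .$$
As $\partial$ is onto, $(\prod_{t\in J}M_t)^n$ converges as well, to a matrix $M_J\ge0$. In the limit,
$$\partial(e_Jv)=M_J\,\partial v,\qquad\delta(E_Jf)\le M_J\,\delta(f).$$
Each $\delta_s$ is a seminorm, so $M=\sum_\phi P(\phi)M_{J(\phi)}$ satisfies the hypotheses of Lemma 1. This proves the inequality.

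Now let $x$ be as in the statement. If $x$ is in slot $t$, then $R(g)$ is $q^t$ times a function of the order of the other words. So the slot of $x$ evolves as the chain $k_q$, and every eigenvalue of $k_q$ on functions of mean zero is such an eigenvalue of $K$. For the crossing penalty take $x=1$. ■

### 4.1 Explicit Bounds

Let $\beta=\min_{s\in[m-1]}\Pr(s\in J(\phi))$.

**Corollary 1** *Under the hypotheses of Theorem 1, with $\epsilon=\sqrt q/(1+q)$,*
$$\beta\Big(1-2\epsilon\cos\frac\pi m\Big)\le1-\lambda(K)\le\beta .$$

**Proof:** Let $A$ be the Gram matrix of the $\alpha_s$. It is tridiagonal, and $\|I-A\|=2\epsilon\cos(\pi/m)<1$. Its principal submatrices satisfy $A_{JJ}^{-1}=\sum_{n\ge0}(I-A_{JJ})^n\ge I$ entrywise.

By the Perron–Frobenius theorem for $M$, there is an eigenfunction $v$ of $k_q$, with mean zero and eigenvalue $\lambda(k_q)$, such that $\xi=\partial v\ge0$. Then
$$\langle v,(I-e_J)v\rangle=\xi_J^{\mathsf T}A_{JJ}^{-1}\xi_J\ge\sum_{s\in J}\xi_s^2,\qquad\langle v,v\rangle=\xi^{\mathsf T}A^{-1}\xi\le\frac{\sum_s\xi_s^2}{1-2\epsilon\cos(\pi/m)}.$$
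Averaging over $\phi$ and using Theorem 1 gives the lower bound.

For the upper bound, let $s$ attain $\beta$. Let $f\ne0$ be a function of mean zero that depends only on the set $\{g_1,\dots,g_s\}$. Then $E_Jf=f$ whenever $s\notin J$, so $\langle f,Kf\rangle\ge(1-\beta)\|f\|^2$. ■

Thus the gap has order $\beta$, whatever the sentence length, when $c$ is bounded away from $1/4$ from below. If $J$ is one uniformly chosen index, then $\beta=1/(m-1)$, and we recover the bound of [Greaves and Zhu, 2026] in the range $c\le1/4$.

### 4.2 The Threshold

Slow adjacent transposition chains were constructed in [Bhakta *et al.*, 2013]. The next result shows that slow walks appear as soon as the cyclicity exceeds $1/4$.

**Theorem 2** *For every $c_0>1/4$ there is $\rho\in(0,1)$ with the following property. For every odd $m=2b+1$, some reordering model with $c\le c_0$ has*
$$1-\lambda(K)\le3\Phi\rho^{\,b-\Phi}$$
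*for every $\Phi$ and every null-free $P$ whose fertilities are at most $\Phi$.*

**Proof:** Choose $p\in(1/2,1)$ with $p^2\le c_0$, and let $\rho=(1-p)/p$. Split the words into a single word $x$ and two sets $Y,Z$ of size $b$. For $y\in Y$ and $z\in Z$, put
$$p_{xy}=p_{zx}=p,\qquad p_{yz}=1-\eta,$$
and use the preference $1/2$ inside each set. A triple $x,y,z$ has cyclic probability $p^2(1-\eta)+(1-p)^2\eta\le p^2$. Any other triple contains two words of one set, and has cyclic probability of the form $u(1-u)\le1/4$.

Let $x$ occupy slot $b+1+d$, and let $f$ be the indicator of $d>0$. One step moves a word by fewer than $\Phi$ slots. Hence $\langle f,(I-K)f\rangle\le R(0<d<\Phi)$, and
$$1-\lambda(K)\le R(0<d<\Phi)/\operatorname{Var}f .$$

Let $\eta\to0$. In the limit all of $Y$ precedes all of $Z$, and the offset $d$ has probability $\rho^{b-|d|}/T$, where $T\ge2+\rho^b$. Then $R(d>0)\in[1/3,1/2]$, so $\operatorname{Var}f\ge2/9$. For $\Phi\le b$ the numerator is at most $\Phi\rho^{b-\Phi}/2$, so the limiting ratio is at most $\frac94\Phi\rho^{b-\Phi}$.

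The ratio does not involve $P$, so one small $\eta$ works for all $P$ and all $\Phi\le b$. For $\Phi>b$ the claim is trivial. ■

## 5 Walks with Null Words

In this section $R$ is uniform and $P$ is arbitrary. For a permutation $\sigma$ of the slots, let $\sigma g$ be the generator obtained by moving the word in slot $s$ to slot $\sigma(s)$. Let $\tau_{st}$ be the transposition of $s$ and $t$, and write $\tau_s=\tau_{s,s+1}$.

Call $w:[m]\to\{0,\dots,l\}$ a *pattern* if its non-zero values are non-decreasing. Let $W_\phi$ be the set of patterns with fertility vector $\phi$. In a step from $g$ through $a$ to $\sigma g$, reading $a$ along $\sigma g$ gives a pattern $w$, and reading it along $g$ gives $w\circ\sigma$. Hence $Kf(g)=\sum_\sigma\mu(\sigma)f(\sigma g)$, where
$$\mu(\sigma)=\sum_\phi\frac{P(\phi)}{C_\phi}\,\big|\{w\in W_\phi:\ w\circ\sigma\in W_\phi\}\big| \tag{1}$$
and $C_\phi$ is a normalizing constant.

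The slot of any one word is therefore a Markov chain $k$, with $kv(s)=\sum_\sigma\mu(\sigma)v(\sigma(s))$. It is symmetric and positive semidefinite, and it equals $k_1$ when $P$ is null-free. If $\kappa_{\phi,i}(s)$ is the fraction of $w\in W_\phi$ with $w(s)=i$, then
$$k(s,t)=\frac\nu m+\sum_\phi P(\phi)\sum_{i\ge1:\ \phi_i>0}\frac{\kappa_{\phi,i}(s)\,\kappa_{\phi,i}(t)}{\phi_i}. \tag{2}$$

**Lemma 4** *If $\sigma(s)<\sigma(s+1)$, then $\mu(\sigma)\ge\mu(\sigma\tau_s)$.*

**Proof:** By (1), it suffices to show that if $w$ and $w\circ\sigma\tau_s$ are patterns, then so is $w\circ\sigma$. The last two sequences differ by exchanging the adjacent entries $i=w(\sigma(s))$ and $i'=w(\sigma(s+1))$.

If either entry is zero, the exchange does not alter the non-zero subsequence. Otherwise $i\le i'$ because $w$ is a pattern, and $i'\le i$ because $w\circ\sigma\tau_s$ is a pattern. In that case the two sequences are equal. ■

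Put $\delta_{st}(f)=\frac12\|f-f\circ\tau_{st}\|$, so that $\delta_{s,s+1}=\delta_s$. The next lemma is a form of the three-vertex case of the inequality of [Caputo *et al.*, 2010].

**Lemma 5** *For $s<t$ we have $\delta_{st}(f)\le\sum_{u=s}^{t-1}\delta_u(f)$.*

**Proof:** We have $f\circ\tau_2=f-2D_2f$ and $\tau_2\tau_1\tau_2=\tau_{13}$. Lemma 3 with $\theta=2$ and $\epsilon=1/2$ gives
$$\delta_{13}(f)=\delta_{12}(f\circ\tau_2)\le\delta_{12}(f)+\delta_{23}(f).$$
Permuting the slots preserves the uniform distribution, so this triangle inequality holds for any three slots. Induct on $t-s$. ■

**Theorem 3** *If $R$ is uniform, then $\lambda(K)=\lambda(k)$ for every fertility model.*

**Proof:** Functions of the slot of one word give $\lambda(K)\ge\lambda(k)$.

For the converse, let $\Sigma_s=\{\sigma:\sigma(s)<\sigma(s+1)\}$. For $\sigma\in\Sigma_s$ put $b_s(\sigma)=\mu(\sigma)-\mu(\sigma\tau_s)$, which is non-negative by Lemma 4. Pair each $\sigma\in\Sigma_s$ with $\sigma\tau_s=\tau_{\sigma(s)\sigma(s+1)}\sigma$. This gives
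$$Kf(g)-Kf(\tau_sg)=\sum_{\sigma\in\Sigma_s}b_s(\sigma)\big[f(\sigma g)-f(\tau_{\sigma(s)\sigma(s+1)}\sigma g)\big],$$
$$kv(s+1)-kv(s)=\sum_{\sigma\in\Sigma_s}b_s(\sigma)\big[v(\sigma(s+1))-v(\sigma(s))\big].$$

Define $\partial_sv=v(s+1)-v(s)$ and
$$M_{su}=\sum_{\sigma\in\Sigma_s}b_s(\sigma)\,\mathbf 1[\sigma(s)\le u<\sigma(s+1)]\ \ge0 .$$
The second identity says that $\partial(kv)=M\partial v$. In the first identity, the bracket has norm $2\delta_{\sigma(s)\sigma(s+1)}(f)$ as a function of $g$. By Lemma 5, $\delta(Kf)\le M\delta(f)$. Now apply Lemma 1. ■

### 5.1 Explicit Bounds

We will use another description of a step.

1. Draw $\phi$ and a uniformly random set of $\phi_0$ null words. Let $L$ list the other $r$ words in their current order.
2. Send the word of rank $j$ in $L$ to slot $\iota(j)$. Here $\iota$ is a uniform permutation within the blocks, followed by a uniform increasing injection $[r]\to[m]$.
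3. Put the null words into the remaining slots in uniform order.

For $v\in\mathbb R^m$, let $v_\phi(j)=\mathbb E[v(\iota(j))\mid\phi]$. We write $|v|$ for the Euclidean norm.

**Corollary 2** *Let $R$ be uniform. Then $1-\lambda(K)\ge\nu$. If $P$ is supported on vectors with $\phi_0\le m/2$ and $\phi_1,\dots,\phi_l\le\Phi$, then*
$$1-\lambda(K)\le\frac{m+1}{m-1}\,\nu+\frac{2\Phi^2}{m(m-1)}.$$

**Proof:** By (2), the matrix $k(s,t)-\nu/m$ is non-negative with row sums $1-\nu$. It acts as $k$ on vectors of mean zero. Hence $\lambda(k)\le1-\nu$.

Now take $v(s)=s-\frac{m+1}2$, so that $|v|^2=(m^3-m)/12$. A uniform increasing injection sends $j$ to $j\frac{m+1}{r+1}$ on average. Thus $v_\phi(j)=\frac{m+1}{r+1}\big(\bar j-\frac{r+1}2\big)$, where $\bar j$ is the mean rank in the block of $j$. We also have
$$v^{\mathsf T}kv=\mathbb E\sum_jv_\phi(j)^2,\qquad\sum_j\Big(\bar j-\frac{r+1}2\Big)^2=\frac{r^3-\sum_{i\ge1}\phi_i^3}{12}.$$
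Since $\sum_{i\ge1}\phi_i^3\le\Phi^2r$,
$$\lambda(k)\ge\frac{m+1}{m(m-1)}\,\mathbb E\Big[\frac{r(r-1)}{r+1}-\frac{\Phi^2r}{(r+1)^2}\Big].$$
To finish, use
$$\frac{(m+1)r(r-1)}{m(m-1)(r+1)}=1-\frac{\phi_0}m\Big(1+\frac{2r}{(r+1)(m-1)}\Big)\ge1-\frac{m+1}{m-1}\cdot\frac{\phi_0}m$$
and $r/(r+1)^2\le1/(r+2)\le2/(m+1)$. ■

So under these bounds, with $\Phi$ fixed, the gap is the null rate up to a relative error $O(1/m)$ and an additive error $O(m^{-2})$.

### 5.2 Mixing Time

Let $\Delta(n)$ be the largest total variation distance from the uniform distribution after $n$ steps, over all starting generators. Write $\lambda=\lambda(k)$. The first lemma below is strong when null words are frequent, and the second when they are rare.

**Lemma 6** $\Delta(n)\le m\,e^{-\nu n/2}$.

**Proof:** We use the chain-rule argument behind the inequality of [Han, 1978]. Write $\mathrm{KL}$ for relative entropy with respect to the appropriate uniform distribution.

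Let $G$ be a random generator. Draw $m$ independent uniform numbers from $[0,1]$, and assign them to the words in increasing order along $G$. The resulting marks $U=(U_1,\dots,U_m)$ satisfy $\mathrm{KL}(U)=\mathrm{KL}(G)$. Let $I_x$ be the expected relative entropy of $U_x$ given $U_1,\dots,U_{x-1}$. The chain rule gives $\sum_xI_x=\mathrm{KL}(U)$. Together with convexity, it gives $\mathrm{KL}(U_S)\le\sum_{x\in S}I_x$ for every set $S$ of words.

The vector $\phi$ and the set $S$ of non-null words are independent of $G$. Given them, the next generator $G'$ is a randomized function of $U_S$, and it would be uniform if $U_S$ were uniform. Convexity and data processing give
$$\mathrm{KL}(G')\le\mathbb E\sum_{x\in S}I_x=(1-\nu)\,\mathrm{KL}(G).$$
By Pinsker's inequality, $\Delta(n)^2\le\frac12(1-\nu)^n\ln m!$, which implies the claim. ■

**Lemma 7** $\Delta(n)\le m^{5/2}(\lambda+\sqrt2\,\nu)^n$.

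**Proof:** The argument is a path coupling [Bubley and Dyer, 1997] whose metric changes with time. Say that a non-decreasing $v\in\mathbb R^m$ *controls* $f$ if
$$|f(g)-f(\tau_{st}g)|\le v(t)-v(s)\qquad\text{for all }g\text{ and }s<t.$$
Suppose that $v$ controls $f$ and has mean zero. We find a control for $Kf$.

Let $f_\phi(L)$ be the expected value of $f$ at the next generator, given $\phi$ and the list $L$. The function $v_\phi$ is non-decreasing and constant on blocks. If $L'$ comes from $L$ by exchanging the ranks $j<j'$, then
$$|f_\phi(L)-f_\phi(L')|\le v_\phi(j')-v_\phi(j). \tag{3}$$
Indeed, both sides vanish if the ranks share a block. Otherwise $\iota(j)<\iota(j')$ always, and with the same random choices the outcomes differ by $\tau_{\iota(j)\iota(j')}$. Summing over adjacent exchanges shows that (3) also holds if $L'$ comes from moving one word from rank $j$ to rank $j'$.

Run one step from $g$ and from $\tau_{st}g$, with the same $\phi$ and the same null words. Let $N$ be the set of null slots in $g$, and let $\operatorname{rk}_N(u)=|[u]\setminus N|$. Given $\phi$ with $\phi_0\ge1$, let $N^-$ be a uniform $(\phi_0-1)$-subset of $[m-1]$. Define
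$$h(u)=\mathbb E\Big[\frac{\phi_0}m\,\mathbf 1[u\notin N^-]\,v_\phi(\operatorname{rk}_{N^-}(u))\Big],\qquad u\in[m-1],$$
where vectors with $\phi_0=0$ contribute zero. Deleting a null slot shows that, for $s<t$,
$$\mathbb E\big[\mathbf 1[s\in N,\,t\notin N]\,v_\phi(\operatorname{rk}_N(t))\big]=h(t-1),$$
$$\mathbb E\big[\mathbf 1[t\in N,\,s\notin N]\,v_\phi(\operatorname{rk}_N(s))\big]=h(s).$$
The same identities hold for $\tau_{st}N$, the set of null slots in $\tau_{st}g$. We bound $|Kf(g)-Kf(\tau_{st}g)|$ by applying (3) in each case.

- If both $g_s$ and $g_t$ are null, the two lists coincide.
- If neither is null, the lists differ by an exchange. This case contributes at most
$$B_0=\mathbb E\big[\mathbf 1[s,t\notin N]\,\big(v_\phi(\operatorname{rk}_N(t))-v_\phi(\operatorname{rk}_N(s))\big)\big].$$
- If exactly one is null, the lists differ by moving the other word. Its rank when it stands in slot $t$ is at least its rank when it stands in slot $s$. Each of these two cases contributes at most $B_1=h(t-1)-h(s)$, and $B_1\ge0$.

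The total is at most $B_0+2B_1$. A null word lands in a uniform slot and $v$ has mean zero, so $kv(t)-kv(s)=B_0+B_1$.

Since $B_1\ge0$ for all $s<t$, the function $h$ is non-decreasing. Extend it by $h(m)=h(m-1)$. Then $B_1\le h(t)-h(s)$, and hence $kv+h$ controls $Kf$.

By Jensen's inequality, $\sum_jv_\phi(j)^2\le|v|^2$. The Cauchy–Schwarz inequality then gives
$$\sum_{u<m}h(u)^2\le\nu\,\mathbb E\Big[\frac{\phi_0}m\sum_jv_\phi(j)^2\Big]\le\nu^2|v|^2 .$$
So $|h|\le\sqrt2\,\nu|v|$. After subtracting the mean, $Kf$ has a control of mean zero and norm at most $(\lambda+\sqrt2\,\nu)|v|$.

Every indicator function $f$ is controlled by $s\mapsto s-\frac{m+1}2$, whose norm is below $m^{3/2}/\sqrt{12}$. A control $v$ has range at most $\sqrt2\,|v|$, and any two generators are joined by fewer than $m$ swaps. Thus $K^nf$ varies by at most $m^{5/2}(\lambda+\sqrt2\,\nu)^n$. ■

**Theorem 4** *If $R$ is uniform, then for every fertility model and every $n\ge1$,*
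$$\tfrac12\lambda^n\le\Delta(n)\le m^{5/2}e^{-(1-\lambda)n/4}.$$

**Proof:** For the lower bound, evaluate $K^nf=\lambda^nf$ where an eigenfunction $f$ of mean zero has largest modulus.

If $\nu\ge(1-\lambda)/2$, the upper bound follows from Lemma 6. Otherwise $\lambda+\sqrt2\,\nu\le1-(1-\lambda)/4$, and it follows from Lemma 7. ■

The mixing time is therefore $O\big((1-\lambda)^{-1}\log m\big)$. The logarithm is sometimes necessary. The random-to-random shuffle has a gap of order $1/m$ and a mixing time of order $m\log m$ [Bernstein and Nestoridi, 2019].

## 6 Examples

### 6.1 Large Blocks

Let $l=2$, let $\phi_0=0$, and let $\phi_1$ be uniform on $\{0,\dots,m\}$. The walk cuts the generator at a random place and resamples both sides. For $v(s)=s$, only the cut $\phi_1=s$ separates the slots $s$ and $s+1$, and the two block means then differ by $m/2$. Hence
$$k_1v(s+1)-k_1v(s)=\frac m{2(m+1)}\qquad\text{for every }s.$$
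The all-ones vector is thus a positive eigenvector of $M$, so its eigenvalue is the spectral radius. By Theorem 1, every reordering model with $c\le1/4$ has
$$\lambda(K)\le\frac m{2(m+1)}<\frac12 .$$
For $c=1/4$, Corollary 1 alone would give a gap of order only $m^{-2}$.

### 6.2 Null Words with Preferences

With null words, the uniform model need not be the slowest regular model. Let $m=3$ and $\phi=(1,1,1)$. The alignment reveals the order of a random pair of words. So $3\lambda(K)$ is the largest eigenvalue of the correlation matrix of the three pair orders, and the uniform model has $\lambda(K)=4/9$.

Now take the regular model $p_{12}=p_{23}=1/2$, $p_{13}=3/4$. The events "1 precedes 2" and "2 precedes 3" each have probability $7/12$, and their intersection has probability $1/4$. Their correlation is $-13/35$, so
$$\lambda(K)\ge\frac13\Big(1+\frac{13}{35}\Big)=\frac{16}{35}>\frac49 .$$

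### 6.3 Non-Consecutive Blocks

One word need not determine the gap if blocks are not intervals. Let $m=4$. Choose one of the three pairings of the slots uniformly, and shuffle both pairs uniformly. A single word stays in place with probability $1/2$, and its chain has second eigenvalue $1/3$.

The slots of two given words determine a pairing. This pairing is a Markov chain that stays in place with probability $2/3$, and its second eigenvalue is $1/2$.

## 7 Conclusions

One source word bounds the gap of the generator walk when there are no null words and the cyclicity is at most $1/4$. It determines the gap for every fertility model when the ordering is uniform. We do not know the slowest regular model when null words are present, or which translation tables admit a similar bound.
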